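# Robust Reinforcement Learning with Linear Features: Spherical Uncertainty Is Intractable at Every Discount Factor, and Total Variation Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning for Robust Markov Decision Processes (RMDPs) with large state spaces. The robust value functions lie in the span of $L$ known features, and the real transition law can be any distribution in an $\ell_p$ ball around that of the simulator. Without uncertainty, least squares policy iteration needs only $\mathrm{poly}(L)$ samples. We determine for which $p$ such a guarantee survives. For every $1<p<\infty$, including the spherical case, and for every discount factor and radius in $(0,1)$, constant accuracy requires $\exp(L^{c})$ samples for some $c>0$. For $p=1$ we give a least squares algorithm whose sample complexity is polynomial in $L$, the horizon and the inverse accuracy, for arbitrary radii. For $p=\infty$ the complexity is polynomial at each fixed radius, but not jointly polynomial with the inverse radius.

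## 1. Introduction

A policy trained on a simulator is usually deployed on a system with somewhat different dynamics. The RMDP framework (Iyengar, 2005; Nilim and El Ghaoui, 2005) guards against this mismatch by optimizing the worst-case value over an uncertainty set around the simulator model. When the state space is large, this value has to be learned with function approximation.

Panaganti and Kalathil (2021) set out to obtain a robust version of least squares policy iteration (LSPI) with provable guarantees. Their running example, taken from Roy et al. (2017), is the spherical set: all probability vectors within Euclidean distance $r$ of the nominal one. Their analysis needs a domination condition that couples the set to the discount factor. Their algorithm also drops the nonnegativity constraints of the set, which leaves a bias term in the error bound. This raises a basic question. *If the features represent the robust values exactly, can any algorithm solve the true problem as efficiently as LSPI solves the non-robust one?*

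We answer this question for all $\ell_p$ balls. Let $H$ be the effective horizon and $\varepsilon$ the accuracy. Our contributions are as follows.

(i) **Spherical uncertainty is intractable.** For every $1<p<\infty$, every radius in $(0,1)$ and every discount factor, $\exp(L^c)$ simulator calls are necessary at constant accuracy (Theorem 3). This holds both for evaluating one policy at one state and for choosing between two actions. A small radius or a short horizon does not remove the obstacle.

(ii) **Total variation uncertainty is tractable.** We give one least squares algorithm for all $p$ (Theorems 1 and 2). For $p=1$ it uses $\mathrm{poly}(L,H,1/\varepsilon)$ samples. It needs no domination condition, Bellman completeness, coverage or fail state. For $p=\infty$ it uses $(LH/\varepsilon)^{O(1/r)}$ samples. For the other $p$ it uses $\exp(O(\sqrt L\log L))$ samples when the remaining parameters are fixed.

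(iii) **Total variation is the only fully tractable case.** For $p=\infty$, no algorithm is polynomial in $(L,1/\varepsilon,1/r)$ (Theorem 4).

All of these results come from one object, the sorted list of the lowest values in the state space. We call it the *lower profile*. When there are few possible profiles, the learner can try them all. When there are many, the profile can store a secret that the robust Bellman equation reads back.

### 1.1 Related Work

Tamar et al. (2014) proved that the projected robust Bellman operator contracts under a domination condition. Roy et al. (2017) and Panaganti and Kalathil (2021) built model-free methods on that result. Zhou et al. (2023) designed other uncertainty sets to suit function approximation. For total variation balls, Panaganti et al. (2022) assume completeness, concentrability, a fail state and a class containing the dual variables. Mandal et al. (2025) treat $\chi^2$ balls at every discount factor, with an error that includes a completeness term. Cheng et al. (2026) avoid completeness by assuming smooth transition densities. Tabular $\ell_p$ balls are studied by Kumar et al. (2022) and Clavier et al. (2024).

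In the non-robust case, Lattimore et al. (2020) showed that realizability of all action-value functions suffices when a simulator is available. Weisz et al. (2021, 2022) proved exponential lower bounds when only the optimal values are realizable. Their exponents grow only if the horizon grows.

We borrow the contraction argument of Tamar et al. (2014) and the use of optimal design from Lattimore et al. (2020). From Weisz et al. (2021) we take the plan of hiding a parameter at a few exceptional states while keeping exact realizability. That worst-case $\ell_1$ and $\ell_\infty$ transitions are found by sorting is classical. The new ingredients are the search over profiles and the use of the profile as a memory.

## 2. Background and Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite and put $\mathcal Z=\mathcal S\times\mathcal A$. The discount factor is $\alpha\in(0,1)$ and $H=1/(1-\alpha)$. The reward $R:\mathcal Z\to[0,1-\alpha]$ is scaled so that values lie in $[0,1]$. The nominal transition law at $z\in\mathcal Z$ is $P^o_z$.

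Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. The uncertainty is rectangular, with radii $r_z$. Define the *backup*
$$\sigma_z(P,V)=\min\{P'\cdot V:\ P'\in\Delta(\mathcal S),\ \|P'-P\|_p\le r_z\}.$$
The adversary may use every state, including those of nominal probability zero. For $p=2$ this is exactly the spherical set of Panaganti and Kalathil (2021). For $p>1$ we assume $r_z\ge r$ for some $r\in(0,1)$.

For a deterministic policy $\pi$ and $f:\mathcal Z\to\mathbb R$, write $f^\pi(s)=f(s,\pi(s))$. The robust action-value function $Q_\pi$ is the unique fixed point of the monotone $\alpha$-contraction
$$T_\pi f(z)=R(z)+\alpha\,\sigma_z(P^o_z,f^\pi).$$
Also $V_\pi=(Q_\pi)^\pi$, and $V^*=\max_\pi V_\pi$ solves the robust optimality equation (Iyengar, 2005). Let $\Phi$ be a $|\mathcal Z|\times L$ feature matrix.

**Assumption 1 (Realizability).** For every policy $\pi$, $\min_w\|Q_\pi-\Phi w\|_\infty\le\delta$.

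The learner knows $R,\Phi,\alpha,p$ and the radii. A *query* at $z$ returns an independent sample from $P^o_z$. We count queries, not computation. Lower bounds in this model also apply to learning from a trajectory.

**Remark 1.** The earlier guarantees do not cover this problem. Their domination condition bounds $\alpha P(s')$, for all $P$ in the ball, by a single probability vector. Every state can receive mass $r/2$, so the condition forces $r\le 2/(\alpha|\mathcal S|)$.

Dropping nonnegativity is not a substitute either. With a common radius, the relaxed backup subtracts the same penalty at every $z$. Any fixed point of the relaxed optimality equation is therefore the nominal optimal value plus a constant.

## 3. Profile Least Squares Policy Evaluation

### 3.1 The Lower Profile and the Challenges

There are two challenges. First, the adversary sends mass to low-value states that the simulator may never visit, so $T_\pi$ need not contract in the weighted Euclidean norm of the data. Second, locating these states requires the value function that we are trying to learn.

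We separate the *values* of the low states from their *identities*. Fix $\eta\le 1/2$ with $1/\eta$ an integer, and put
$$m=1\ \ (p=1),\qquad m=\lceil 1/r\rceil\ \ (p=\infty),\qquad m=\lceil(4/(r\eta))^q\rceil\ \ (1<p<\infty).$$
If $m>|\mathcal S|$, the algorithm uses $|\mathcal S|$ instead, which only lowers its cost. Let $\mathrm{Low}(V)$ be a set of $m$ states with the smallest values. The *lower profile* $\psi(V)\in\mathbb R^m$ lists these values in increasing order.

For an arbitrary $\psi\in\mathbb R^m$, define
$$\Sigma_z(P,V;\psi)=\min\big\{(P-u)\cdot V+a\cdot\psi:\ 0\le u\le P,\ a\in\mathbb R^m_+,\ \|a\|_1=\|u\|_1,\ \|(u,a)\|_p\le r_z\big\}.$$
Here $u$ is the mass removed and $a$ is the mass added.

**Lemma 1.** Let $V,V'$ have entries in $[-2,2]$.

(i) $\sigma_z(P,V)\le\Sigma_z(P,V;\psi(V))\le\sigma_z(P,V)+\eta$.

(ii) $|\Sigma_z(P,V;\psi)-\Sigma_z(P,V';\psi')|\le P\cdot|V-V'|+\|\psi-\psi'\|_\infty$.

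(iii) There is $P'\in\Delta(\mathcal S)$, with $P'\le P$ outside $\mathrm{Low}(V)\cup\mathrm{Low}(V')$, such that $|\sigma_z(P,V)-\sigma_z(P,V')|\le P'\cdot|V-V'|+\eta$.

Part (ii) says that the backup is dominated by the nominal law once the profile is frozen. The frozen backup can also be estimated at a cost independent of $|\mathcal S|$.

**Lemma 2.** Let $V,\psi$ have entries in $[-2,2]$, and let $\widehat P$ be the empirical law of $n$ samples from $P$. Then
$$\mathbb E\,|\Sigma_z(\widehat P,V;\psi)-\Sigma_z(P,V;\psi)|\le 8n^{-1/2}+16\cdot\mathbb 1\{p>1\}\,r^{-1}n^{-1/\max(2,q)}.$$

### 3.2 Profile Least Squares Policy Evaluation (PLSPE) Algorithm

Let $\mathcal F=\{\Phi w:\|\Phi w\|_\infty\le2\}$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\mu$ on $\mathcal Z$ with $\|\Phi w\|_\infty\le\sqrt L\,\|\Phi w\|_\mu$ for all $w$. Here $\|\cdot\|_\mu$ is the $\mu$-weighted Euclidean norm.

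Let $P_\pi$ be the nominal kernel on $\mathcal Z$ under $\pi$, and set
$$\nu_z=(1-\alpha)\sum_{t\ge0}\alpha^tP_\pi^t(z,\cdot),\qquad \nu=\sum_z\mu(z)\nu_z .$$
A draw from either law takes at most $H$ queries in expectation. Let $\Psi$ be the set of nondecreasing vectors in $\{0,\eta,\dots,1\}^m$. Its size is
$$J=\binom{m+1/\eta}{m}.$$

**Algorithm 1 (PLSPE).**

1. For each $\psi\in\Psi$, put $T_\psi f(z)=R(z)+\alpha\Sigma_z(P_z^o,f^\pi;\psi)$ and $f_0=0$. Obtain $f_{k+1}\in\mathcal F$ by least squares regression on estimates of $T_\psi f_k$ at fresh draws from $\nu$. After $\lceil2H\log(1/\eta)\rceil$ rounds, keep the last iterate as a *candidate*.
2. Form a test set $Z\subseteq\mathcal Z$. For each candidate $f$, include $(s,\pi(s))$ for all $s\in\mathrm{Low}(f^\pi)$. For each two candidates, include a point where they differ most.
3. For each candidate, estimate $\max_{z\in Z}\nu_z\cdot|f-T_\pi f|$ to within $2\eta$. Return a candidate $\widehat Q$ with the smallest estimate.

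**Theorem 1.** Suppose $\min_w\|Q_\pi-\Phi w\|_\infty\le\eta$. PLSPE can be run with at most $(JLH)^{C_p}\log^2(2/\beta)$ expected queries so that, with probability at least $1-\beta$,
$$\|\widehat Q-Q_\pi\|_\infty\le66\,H^{7/2}\sqrt L\,\eta .$$
Here and below, $C_p$ depends only on $p$.

The correct profile yields an accurate candidate. An incorrect one yields a candidate with no guarantee, since the fixed point of $T_\psi$ need not be realizable. Steps 2 and 3 handle this by testing every candidate from the low states of all the others.

## 4. Profile Least Squares Policy Iteration

Start from any policy $\pi_0$. Evaluate $\pi_k$ by PLSPE, and let $\pi_{k+1}$ be greedy for the result.

**Theorem 2.** Let $\varepsilon\in(0,1)$ and $1/\eta=\lceil300H^6\sqrt L/\varepsilon\rceil$. Let Assumption 1 hold with $\delta\le\eta$. After $\lceil H\log(2/\varepsilon)\rceil$ iterations and at most $J^{C_p}\log^2(2/\beta)$ expected queries, the policy $\hat\pi$ satisfies $\|V^*-V_{\hat\pi}\|_\infty\le\varepsilon$ with probability at least $1-\beta$. Moreover:

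- $J=1+1/\eta$ for $p=1$;
- $J\le(1+1/\eta)^{\lceil1/r\rceil}$ for $p=\infty$;
- $J\le(1+m)^{1/\eta}=\exp(O(\sqrt L\log L))$ for $1<p<\infty$ and fixed $p,r,\alpha,\varepsilon$.

## 5. Lower Bounds

We consider two tasks. *Evaluation* asks for $V_\pi(s)$ to within $\varepsilon$, for one given policy and state. *Control* asks for a policy that is $\varepsilon$-optimal at one given state.

Call a family of RMDPs *admissible* if its members have two actions, have a common radius $r$, differ only in $P^o$, and satisfy Assumption 1 with $\delta=0$ for the same $L$ features. An algorithm must succeed with probability at least $2/3$ on every member. We count its queries in the worst case.

**Theorem 3.** Let $1<p<\infty$ and $r,\alpha\in(0,1)$. There are $c=c(p)>0$ and $\varepsilon=\varepsilon(p,r,\alpha)>0$ with the following property. For every sufficiently large $L$, there is an admissible family on which evaluation and control each require at least $\exp(L^c)$ queries.

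**Theorem 4.** Let $p=\infty$ and $\alpha\in(0,1)$. For every sufficiently large $L$, there is an admissible family with $r\ge1/L$ on which evaluation and control at accuracy $1/L$ each require at least $\exp(L^{1/70})$ queries.

Both proofs use the same loop. There are exponentially many groups of *trap* states, indexed by sets $x$. One hidden group $\theta$ has negative values, and only there do the nominal transitions change noticeably. A plain indicator of that group would need exponentially many features. We therefore let the RMDP compute a low-degree polynomial substitute.

1. The negative values form a profile that encodes $\theta$.
2. Since the adversary uses these states, backups elsewhere read $\theta$ from the profile.
3. Further backups give each other group $x$ a value that is a polynomial in the small overlap $|x\cap\theta|$.
4. At the large overlap $x=\theta$, the same polynomial gives exactly the negative values in step 1.

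The secret travels only along the adversary's transitions, which the simulator does not show.

## 6. Conclusion and Future Work

Linear realizability and a simulator suffice for robust RL with total variation balls. They do not suffice for spherical balls, at any discount factor. A polynomial guarantee for the spherical set must therefore use an extra assumption or change the set.

We have not optimized the polynomial in Theorem 2. For $1<p<\infty$, the logarithm of the sample complexity lies between $L^c$ and $O(\sqrt L\log L)$, and the exact power remains open. Our algorithm also searches over the known features, so we make no claim that its running time is independent of $|\mathcal S|$.

# Appendix

## A. Proofs of the Results in Section 3

### A.1 Proof of Lemma 1

(i) Given a feasible $(u,a)$, place $a$ on $\mathrm{Low}(V)$. Then $P'=P-u+a$ is a distribution with $\|P'-P\|_p\le\|(u,a)\|_p$. This proves the first inequality.

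For the second, let $P'$ attain $\sigma_z(P,V)$, and put $u=(P-P')_+$ and $a=(P'-P)_+$. Rearrange $a$ so that larger entries sit on smaller values. This keeps $\|(u,a)\|_p$ and does not increase the objective. Now move $a$ onto the first $m$ states.

- If $p=1$, put all of $a$ on the lowest state.
- If $p=\infty$, fill the lowest states in order, each up to $r_z$. At most $m$ are used.
- Otherwise, spread the mass beyond the first $m$ states evenly over them. The objective does not increase, and the norm grows by at most $m^{-1/q}$. Multiplying $(u,a)$ by $1-m^{-1/q}/r_z$ restores feasibility at a cost of at most $4m^{-1/q}/r\le\eta$.

(ii) The feasible set does not depend on $(V,\psi)$. On it, $0\le P-u\le P$ and $\|a\|_1\le1$.

(iii) Suppose $\sigma_z(P,V)\ge\sigma_z(P,V')$; the other case is symmetric. Form $P'=P-u+a$ from a minimizer of $\Sigma_z(P,V';\psi(V'))$, with $a$ placed on $\mathrm{Low}(V')$. By (i), $\sigma_z(P,V)\le P'\cdot V$ and $\sigma_z(P,V')\ge P'\cdot V'-\eta$. ∎

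### A.2 Proof of Lemma 2

Write $\Sigma(P)=\Sigma_z(P,V;\psi)$. Let $(u,a)$ be optimal for $P$, and put $\hat u=u\widehat P/P$ coordinatewise, with $0/0=0$. Both $\|\hat u\|_1$ and $(\widehat P-\hat u)\cdot V$ are sample means. Hence
$$\mathbb E\big|\|\hat u\|_1-\|u\|_1\big|\le n^{-1/2},\qquad \mathbb E\big|(\widehat P-\hat u)\cdot V-(P-u)\cdot V\big|\le2n^{-1/2}.$$

Scale down the heavier of $\hat u$ and $a$ until their masses agree. This changes the objective by at most twice the difference of the masses. For $p=1$ the resulting pair is feasible for $\widehat P$.

For $p>1$ its norm is at most $r_z+\|\widehat P-P\|_p$. Scaling both vectors restores feasibility at a cost of at most $4\|\widehat P-P\|_p/r$. We have $\mathbb E\|\widehat P-P\|_2\le n^{-1/2}$. For $p<2$ we also have $\|x\|_p\le\|x\|_1^{1-2/q}\|x\|_2^{2/q}$. Thus $\mathbb E\|\widehat P-P\|_p\le2n^{-1/\max(2,q)}$.

So $\mathbb E(\Sigma(\widehat P)-\Sigma(P))_+$ is at most half the stated bound. The constraints are jointly convex in $(P,u,a)$, so $\Sigma$ is convex and $\mathbb E\Sigma(\widehat P)\ge\Sigma(P)$. The expected negative part is therefore at most the expected positive part. ∎

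### A.3 Proof of Theorem 1

*Sampling.* By Lemma 2, Markov's inequality and a median of independent repetitions, one frozen backup can be estimated to within $\eta^2/100$ with failure probability $\beta'$. This takes $(m/\eta)^{C_p}\log(2/\beta')$ queries.

Let $\Pi$ be the $\|\cdot\|_\nu$-projection onto the convex set $\mathcal F$. This set has a sup-norm $u$-net of size $(1+4/u)^L$. By Hoeffding's inequality, $\mathrm{poly}(L,1/\eta)\log(2/\beta')$ draws from $\nu$ make the empirical squared loss uniformly accurate to $\eta^2/2$. The least squares fit then has excess loss at most $\eta^2$. By convexity of $\mathcal F$,
$$\|f_{k+1}-\Pi T_\psi f_k\|_\nu\le\eta. \tag{1}$$

In step 3, estimate $T_\pi f$ through $\Sigma_z(\cdot,f^\pi;\psi(f^\pi))$. Lemma 1(i) and Hoeffding's inequality give accuracy $2\eta$ at polynomial cost. Since $|Z|\le mJ+J^2$, a union bound gives the stated query count. We assume from now on that all these estimates succeed.

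*One candidate is accurate.* We have $\alpha\nu P_\pi\le\nu$. Lemma 1(ii) and Jensen's inequality give
$$\|T_\psi f-T_\psi g\|_\nu^2\le\alpha^2\,\nu P_\pi|f-g|^2\le\alpha\|f-g\|_\nu^2 .$$
Choose $\psi\in\Psi$ within $\eta$ of $\psi(V_\pi)$. Then $\|T_\psi Q_\pi-Q_\pi\|_\infty\le2\eta$ by Lemma 1. Also $\|\Pi Q_\pi-Q_\pi\|_\nu\le\eta$. Since $\Pi$ is nonexpansive, (1) yields
$$\|f_{k+1}-Q_\pi\|_\nu\le\sqrt\alpha\,\|f_k-Q_\pi\|_\nu+4\eta .$$
The resulting candidate $f^*$ therefore has $\|f^*-Q_\pi\|_\nu\le9H\eta$. Compare $f^*$ with the best uniform approximation of $Q_\pi$, and use $\nu\ge\mu/H$. This gives
$$\|f^*-Q_\pi\|_\infty\le\sqrt{LH}\,(9H\eta+\eta)+\eta\le\eta_1:=11H^{3/2}\sqrt L\,\eta .$$

*The selected candidate is accurate.* The true score of $f^*$ in step 3 is at most $2\eta_1$. So the true score of $\widehat Q$ is at most $2\eta_1+4\eta$. Put
$$e=|\widehat Q-f^*|,\qquad g=|\widehat Q-T_\pi\widehat Q|+|f^*-T_\pi f^*|+\eta .$$
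By Lemma 1(iii), $e\le g+\alpha P'e$ for a stochastic matrix $P'$ on $\mathcal Z$ with $P'(z,z')\le P_\pi(z,z')$ whenever $z'\notin Z$.

Split $P'=P_{\rm in}+P_{\rm out}$ according to whether the column lies in $Z$. Iterating the inequality gives
$$e\le\sum_{t\ge0}(\alpha P_{\rm out})^tg+\alpha\|e\|_\infty\sum_{t\ge0}P_{\rm out}^tP_{\rm in}\mathbf 1\le\sum_{t\ge0}(\alpha P_\pi)^tg+\alpha\|e\|_\infty\mathbf 1 .$$
The second inequality holds because the last sum on its left is a hitting probability.

By step 2, $e$ attains its maximum at some $z_0\in Z$. Hence
$$\|e\|_\infty\le H^2\,\nu_{z_0}\cdot g\le H^2(4\eta_1+5\eta)\le5H^2\eta_1 .$$
It follows that $\|\widehat Q-Q_\pi\|_\infty\le6H^2\eta_1$. ∎

## B. Proof of the Results in Section 4

We use the usual approximate policy iteration argument (Bertsekas and Tsitsiklis, 1996). Let $\varepsilon'=66H^{7/2}\sqrt L\eta$. By a union bound, all evaluations are $\varepsilon'$-accurate with probability at least $1-\beta$.

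Let $\mathcal T_\pi$ and $\mathcal T$ be the robust Bellman operators on state values. They are monotone, and adding a constant $c$ to the argument adds $\alpha c$ to the result. Greediness gives
$$\mathcal T_{\pi_{k+1}}V_{\pi_k}\ge\mathcal TV_{\pi_k}-2\varepsilon'\ge V_{\pi_k}-2\varepsilon'.$$
Iterating gives $V_{\pi_{k+1}}\ge V_{\pi_k}-2H\varepsilon'$. Applying $\mathcal T_{\pi_{k+1}}$ once more gives $V_{\pi_{k+1}}\ge\mathcal TV_{\pi_k}-2H\varepsilon'$. Therefore
$$\|V^*-V_{\pi_k}\|_\infty\le\alpha^k+2H^2\varepsilon',$$
which is at most $\varepsilon$ at the last iteration.

Since $J\ge1/\eta$, the quantities $L$, $H$ and $1/\varepsilon$ are bounded by powers of $J$. The bounds on $J$ follow from $\binom{a+b}{a}\le(1+b)^a$. ∎

## C. Proofs of the Results in Section 5

### C.1 Common Ingredients

Let $t$ be a large power of two, $\ell=t^2$ and $n=\ell^2$. Identify $I=\{1,\dots,n\}$ with $\mathbb F_\ell^2$. As in Nisan and Wigderson (1994), let $\Theta$ be the set of graphs of polynomials of degree at most $t$ over $\mathbb F_\ell$. Then $|\Theta|=\ell^{t+1}$.

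For $\theta\in\Theta$, write $\theta_i=\mathbb 1\{i\in\theta\}$ and $k_x=|x\cap\theta|$. Thus $k_\theta=\ell$, and $k_x\le t$ for all other $x\in\Theta$.

We first build models with one action and real rewards. The point mass at $s$ is $\mathbf e_s$. Any solution of $V(s)=R(s)+\alpha\sigma(P_s,V)$ is the robust value function. We use three facts.

**(F1)** *The backup $\sigma(P,V)$ is convex and continuous in $P$.* Its constraint is jointly convex. For continuity, let $P'$ be feasible for $P$. Mixing $P'$ with a nearby $\widetilde P$ at weight $\|P-\widetilde P\|_p/r$ makes it feasible for $\widetilde P$.

**(F2)** *A decision state can be added.* Suppose $\|V\|_\infty\le V_{\max}$. Append a state $s_0$ that no nominal transition enters. Give it two actions with rewards at least $2V_{\max}$, and duplicate the single action elsewhere. Under either action, $s_0$ has the largest value. Mass placed on it can be returned to states that lost mass, which raises neither the norm nor the objective. So the backups are unchanged, and all policies have the same $Q$-function.

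**(F3)** *Few features suffice.* In both constructions, $V_\theta(s)$ is a polynomial of constant degree at most $D$ in $(\theta_i)_{i\in I}$. Its coefficients depend only on $s$, and we take them as features. We add the indicators of the two pairs at $s_0$, the constant function, and at most one more value function. This gives at most $(n+1)^D+4\le t^{5D}$ features. An increasing affine map of the rewards into $[0,1-\alpha]$ preserves realizability.

Given $L$, take the largest $t$ with $t^{5D}\le L$ and pad with zero features. Then $|\Theta|/6\ge\exp(L^{1/(5D)})$. It therefore suffices to prove a lower bound of $|\Theta|/6$.

### C.2 Proof of Theorem 4

We treat this case first because its backups are piecewise linear. The adversary removes $\min(P(s),r)$ from each state $s$. It then refills states from the lowest value upward, giving $s$ at most $r+\min(P(s),r)$.

Put $r=1/(8n)$, $U=20n/\alpha$ and $D=14$. Define
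$$\Lambda(k)=\alpha^2r^2\big(k-k^2/(4t)+\zeta k^D\big).$$
For large $t$ there is $\zeta\in[0,t^{-D-1}]$ with $\Lambda(\ell)=4n$. Indeed, $\Lambda(\ell)$ is negative at one endpoint and of order $t^5$ at the other. On $[0,t]$, the function $\Lambda$ is concave with slope in $[\alpha^2r^2/2,\alpha^2r^2]$. So the numbers
$$\lambda_k=\frac{\Lambda(k)-\Lambda(k-1)}{\alpha r}-\alpha r\qquad(1\le k\le t)$$
are nonincreasing and lie in $[-\alpha r,0]$.

With $\theta_0=\theta_{n+1}=0$, set
$$v_j^\theta=-3(n+2-j)-\theta_j+\theta_{j-1}\qquad(1\le j\le n+1).$$
These numbers increase with $j$ and lie in $(-4n,-2]$. Their first $i$ terms sum to $-\theta_i$ plus a number independent of $\theta$.

| State | Value $V_\theta$ | Reference transition |
|---|---|---|
| anchors $b_1,\dots,b_{2n}$ | $U$ | to $b_1$ |
| floor $o$ | $-4n$ | to $b_1$ |
| rung $k$, for $1\le k\le t$ | $\lambda_k$ | to $b_1$ |
| bit $i\in I$ | $-\alpha r\theta_i$ | uniform on $i+1$ anchors |
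| trap $(x,j)$, for $x\in\Theta$, $1\le j\le n+1$ | $v_j^x+4n-\Lambda(k_x)$ | $P_x$ |

Here $P_x$ puts mass $r$ on each bit in $x$. It spreads the rest evenly over $n+2+t+\ell-|x|$ anchors.

In increasing order of value come the floor, the traps of $\theta$, the bits in $\theta$, and the rungs $t,\dots,1$. All other values lie in $[0,U]$. We compute the backups in units of mass $r$.

- From $\mathbf e_{b_1}$, one unit moves to the floor. The backup does not depend on $\theta$.
- At bit $i$, the $i+1$ units fill the floor and $i$ traps. The backup is a constant minus $r\theta_i$.
- From $P_x$ with $k=k_x\le t$, there are $n+2+t+\ell$ units. The floor and the traps take $n+2$ of them. The bits in $\theta$ take $\ell+k$, and the rungs $k+1,\dots,t$ take the rest. The backup is
$$A_0-\alpha r^2k-r\sum_{i\le k}\lambda_i=A_0-\Lambda(k)/\alpha,$$
where $A_0\in[\tfrac34U-4n,\tfrac78U]$ is a constant.

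Hence one reward function, independent of $\theta$, makes $V_\theta$ satisfy the Bellman equation everywhere except at the traps of $\theta$. At those traps the required backup is $A_0-4n/\alpha\in[0,\tfrac78U]$. This lies between the backups of $\mathbf e_o$ and $\mathbf e_{b_1}$. By (F1), a mixture of these two laws attains it. Using this mixture at the traps of $\theta$ defines a model $M_\theta$ with value $V_\theta$.

Split $\mathbb F_\ell$ into halves $E_1,E_2$. Add $s_0$ by (F2), with equal rewards, and let action $a$ have law $P_x$ for $x=\{0\}\times E_a$. Each $\theta$ meets exactly one of these two sets, and each case occurs for half of $\Theta$. The action values differ by $\Lambda(1)\ge\alpha^2r^2/2$, and they are interchanged between the two cases. After rescaling, the gap is $\Omega(t^{-12})>2/L$. Solving either task at $s_0$ thus reveals which case holds.

Take $\theta$ uniform. A run of $N$ queries on the reference model touches a trap of $\theta$ with probability at most $N/|\Theta|$. Until it does, it can be coupled to agree with the run on $M_\theta$. The success probability is thus at most $1/2+N/|\Theta|$, so $N\ge|\Theta|/6$. ∎

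### C.3 Proof of Theorem 3

Exponents hidden in $t^{\pm O(1)}$ depend only on $p$. Other constants may depend on $p,r,\alpha$. We use $(p-1)(q-1)=1$ throughout.

The model has *core* states and $N_0$ *reservoir* states. Reservoir states have value $0$, and no nominal transition enters them. For $P$ supported on the core, define
$$\sigma^\circ(P,V)=\min\{P'\cdot V:\ P'\ge0\text{ on the core},\ \|P'\|_1\le1,\ \|P'-P\|_p\le r\}.$$
With $\iota=N_0^{-1/q}$,
$$\sigma^\circ(P,V)\le\sigma(P,V)\le\sigma^\circ(P,V)+2\iota\|V\|_\infty/r. \tag{2}$$
The first inequality follows by restriction to the core. For the second, spread the missing mass evenly over the reservoir and then mix with $P$ at weight $\iota/r$.

Say that $V$ has *low part* $v\le0$ if it takes the values $v_j$ on designated states and is nonnegative elsewhere. Let $s$ be a non-designated core state, with value $c$. Dualizing the mass constraint and applying Hölder's inequality gives
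$$\sigma^\circ(\mathbf e_s,V)=F_v(c):=c-r\min_{\lambda\le0}\Big((c-\lambda)^q+\sum_j(\lambda-v_j)_+^q\Big)^{1/q}. \tag{3}$$
Nonnegativity at $s$ is automatic because $r<1$.

The next lemma writes an arbitrary message into the profile.

**Lemma 3.** For large $t$ there exist:

- an integer $K\le t^{O(1)}$, with $W:=(2K)^{p-1}\ge3$;
- numbers $G\in[W^q,2W^q]$ and $\omega_0\ge t^{-O(1)}$;
- numbers $c_i\in[0,2^{p-1}W]$ and $f_i\in\mathbb R$ for $i\in I$,

with the following property. For every $y\in[-\omega_0,\omega_0]^I$ there is $v=(v_0,\dots,v_{2K})$ such that
$$v_0=-W,\qquad v_1,\dots,v_{2K}\in[-1,0],\qquad\sum_j|v_j|^q=G,\qquad F_v(c_i)=f_i+y_i\quad(i\in I).$$

*Proof.* Put $\lambda_i=-i/(2n)$ for $0\le i\le n$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$ and $\chi'(0)=0$. For $a\in[-2,2]^{n+1}$ and $k=\lceil q\rceil+2$, define
$$g_a(\lambda)=\sum_{i=0}^na_i\,\chi\big(2n(\lambda-\lambda_i)\big),\qquad h_a(u)=\frac{\int_{-1}^u(u-w)^{k-q-2}g_a^{(k)}(w)\,dw}{\Gamma(q+1)\,\Gamma(k-q-1)} .$$
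The Beta integral and Taylor's formula give $\int_{-1}^\lambda(\lambda-u)^qh_a(u)\,du=g_a(\lambda)$.

On $[-1,0]$ we have $|h_a|=O(n^k)$. Choose an integer $K=O(n^k)$ with $K\ge n$ and $|h_a|\le K/2$ for all $a$. Put $M_a(u)=\int_{-1}^u(K+h_a)$. For $\lambda\le0$, define
$$G_a(\lambda)=(\lambda+W)_+^q+\int_{-1}^0(\lambda-u)_+^q\,dM_a(u)=G_0(\lambda)+g_a(\lambda).$$
This function is convex because $dM_a$ is a positive measure.

Set $G=G_0(0)=W^q+K/(q+1)$ and $c_i=\lambda_i+(G_0'(\lambda_i)/q)^{p-1}$. Since $W^{q-1}=2K$, we have $G\le2W^q$ and $W-2\le c_i\le2^{p-1}W$.

We have $g_a(\lambda_i)=a_i$ and $g_a'(\lambda_i)=0$. So for $i\in I$, the convex function $(c_i-\lambda)^q+G_a(\lambda)$ is minimized at $\lambda_i$. Its minimum is $m_i+a_i$, where $m_i\in[2,t^{O(1)}]$ does not depend on $a$. Also $G_a(0)=G+a_0$.

Now discretize. Put $v_0=-W$. For $1\le j\le2K$, let $v_j$ solve $M_a(v_j)=j$, or put $v_j=0$ if $M_a(0)<j$. These points depend continuously on $a$. Their counting function on $[-1,0)$ is $\lfloor M_a\rfloor$. Integration by parts gives
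$$\Big|\sum_{j=0}^{2K}(\lambda-v_j)_+^q-G_a(\lambda)\Big|\le1\qquad(\lambda\le0).$$

Consider the continuous map that sends $a$ to the vector with coordinates
$$\sum_j|v_j|^q-G\qquad\text{and}\qquad\min_{\lambda\le0}\Big[(c_i-\lambda)^q+\sum_j(\lambda-v_j)_+^q\Big]-m_i\quad(i\in I).$$
It is within $1$ of the identity on $[-2,2]^{n+1}$ in the sup norm. By Brouwer's theorem, its image contains $[-1,1]^{n+1}$.

Put $f_i=c_i-rm_i^{1/q}$. The function $u\mapsto ru^{1/q}$ has slope at least $t^{-O(1)}$ on $[m_i-1,m_i+1]$. This gives $\omega_0$. ∎

We next introduce an *anchor* state $b$ with value $U=CW$, and put $B=(U^q+G)^{1/q}$. We have
$$\big((C^q+1)^{1/q}-C\big)W\le B-U\le2C^{1-q}W. \tag{4}$$
Fix the constant $C$ so large that
$$C\ge2^{p-1},\qquad C\ge\frac8{\alpha(1-r)},\qquad B-U\le\frac{rW}{16H}. \tag{5}$$
Define also
$$a_0=t^{-7},\qquad b_0=B\big(r^p-(t+1)a_0^p\big)^{1/p-1}a_0^{p-1},\qquad\kappa=(p-1)b_0/a_0 .$$

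**Lemma 4.** Let $V$ have a low part from Lemma 3. Let $P$ put masses $P_i$ on non-designated states with values $V_i\ge0$, where $\sum_iP_i^p<r^p$. Let it put the remaining mass $P_b\ge r$ on $b$. Then
$$\sigma^\circ(P,V)=P_bU+\min_{0\le u_i\le P_i}\Big\{\sum_i(P_i-u_i)V_i-B\Big(r^p-\sum_iu_i^p\Big)^{1/p}\Big\}. \tag{6}$$
In particular, this backup does not depend on the message $y$. Moreover:

(i) If $V_i^{q-1}\le P_i$ for all $i$, then $\sigma^\circ(P,V)=P\cdot V-r(B^q+\sum_iV_i^q)^{1/q}$.

(ii) Suppose there are $t+1$ masses, all equal to $a_0$, and $V_i=b_0-d_i$ with $\|d\|_2\le\kappa a_0^2/4$. Then
$$\sigma^\circ(P,V)=A_0-\big(1+O(t^{-6})\big)\frac{\|d_+\|_2^2}{2\kappa},$$
where $A_0\ge2W/\alpha$ does not depend on $d$.

*Proof.* Drop the mass constraint. Adding mass to a state of nonnegative value is then useless. Fix the removals $u_i$. By Hölder's inequality, the remaining budget is best spent removing mass from $b$ and adding it to the designated states, in the proportions $U^{q-1}$ and $|v_j|^{q-1}$. This gives (6). The dropped constraint is satisfied because $\sum_j|v_j|^{q-1}\le2W^{q-1}\le U^{q-1}$.

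(i) Without the caps $u_i\le P_i$, Hölder's inequality gives the stated value. Its optimizer has $u_i\le r(V_i/B)^{q-1}\le P_i$, so the caps are satisfied.

(ii) Put $w_i=a_0-u_i$, $E=r^p-\sum_iu_i^p$ and $\varphi(w)=-BE^{1/p}$. Then $\nabla\varphi(0)=-b_0\mathbf 1$. With powers taken coordinatewise,
$$\nabla^2\varphi=(p-1)BE^{1/p-1}\big[\mathrm{diag}(u^{p-2})+E^{-1}u^{p-1}(u^{p-1})^\top\big].$$
So $\varphi$ is convex. On the box $[0,a_0^2]^{t+1}$, all eigenvalues of its Hessian are $\kappa(1+O(ta_0))$. On this box, the expression minimized in (6) therefore equals
$$\varphi(0)-w\cdot d+\tfrac\kappa2\big(1+O(t^{-6})\big)\|w\|_2^2 .$$
Its minimizer over the box has $\|w\|_2\le3\|d\|_2/\kappa<a_0^2$. By convexity, it is a global minimizer. Minimizing the two bounding quadratics over $w\ge0$ gives the formula, with $A_0=P_bU+\varphi(0)$.

Finally, $P_b\ge(1+r)/2$ and $B\le U+2W$. So $A_0\ge(1-r)U/2-2W\ge2W/\alpha$ by (5). ∎

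**Step 1: the construction.** Put $\gamma=r(1-r)/(4n)$. Choose $\omega\ge t^{-O(1)}$ small enough that, with $\tau=\alpha\gamma\omega$,
$$\omega\le\min(\alpha\omega_0,\gamma^{p-1}),\qquad\tau t^3\le\kappa a_0^2/4,\qquad\tau^2t^7\le\kappa. \tag{7}$$
For $\theta\in\Theta$, let $v^\theta$ be given by Lemma 3 with $y_i=-\omega\theta_i/\alpha$. The shifts $\xi_i\in[-t^{-2},t^{-2}]$ and the polynomial $\Lambda$ in the table are chosen in Step 2.

| State | Value $V_\theta$ | Reference transition $P_s$ |
|---|---|---|
| anchor $b$ | $U$ | to $b$ |
| core state $o$; reservoir states | $0$ | to $b$ |
| probe $i\in I$ | $c_i$ | to $b$ |
| bit $i\in I$ | $\omega(1-\theta_i)$ | to probe $i$ |
| counter $\langle x,i\rangle$, for $x\in\Theta$, $0\le i\le t$ | $b_0-\tau(k_x+1-i+\xi_i)$ | $2\gamma$ on each bit in $x$, $\gamma$ on each other bit, the rest on $b$ |
| trap $(x,j)$, for $x\in\Theta$, $0\le j\le2K$ | $v_j^x+2W-\Lambda(k_x)$ | $a_0$ on each counter $\langle x,i\rangle$, the rest on $b$ |

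We will arrange that
$$\Lambda(\ell)=2W,\qquad0\le\Lambda(k)\le1\quad(k=0,\dots,t). \tag{8}$$
By (7) and (8), $V_\theta$ then lies in $[-W,U]$ and has low part $v^\theta$, on the traps of $\theta$. We compute $\sigma^\circ(P_s,V_\theta)$ row by row.

- In the first three rows, it is $U-rB$ by (6).
- At bit $i$, it is $f_i-\omega\theta_i/\alpha$ by (3).
- At a counter, Lemma 4(i) applies. The $q$-th powers of the bit values sum to $(n-\ell)\omega^q$ for every $\theta$. So the backup is exactly a constant minus $\gamma\omega k_x=\tau k_x/\alpha$.
- At a trap, Lemma 4(ii) applies by (7), also when $k_x=\ell$. The backup is $A_0-\frac{\tau^2}{2\kappa}S_{k_x}(\xi)$, where
$$S_k(\xi)=\big(1+O(t^{-6})\big)\sum_{i=0}^t(k+1-i+\xi_i)_+^2 .$$
By (6), $S_k(\xi)$ depends only on $k$ and $\xi$, and it is continuous in $\xi$.

**Step 2: making the trap backup an exact polynomial.** Let $Y(k)=\sum_{j=1}^{k+1}j^2$, a cubic polynomial in $k$. Let $M_{ki}=(k+1-i)_+$ for $0\le k,i\le t$. For $k\le t$ and $\|\xi\|_\infty\le t^{-2}$,
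$$S_k(\xi)=Y(k)+2(M\xi)_k+O(t^{-3}).$$
The inverse of $M$ is the second difference operator, whose sup-norm operator norm is at most $4$. So whenever $\|y\|_\infty\le t^{-3}$, the map
$$\xi\mapsto\xi-\tfrac12M^{-1}\big(S(\xi)-Y-y\big)$$
takes values of size $O(t^{-3})$. It therefore maps the cube $[-t^{-2},t^{-2}]^{t+1}$ into itself. Brouwer's theorem gives $\xi$ with $S_k(\xi)=Y(k)+y_k$ for all $k\le t$.

Apply this with $y_k=\zeta k^D$, where $0\le\zeta\le t^{-D-3}$, and set
$$\Lambda(k)=\frac{\alpha\tau^2}{2\kappa}\big(Y(k)+\zeta k^D\big).$$
The second part of (8) follows from (7). At $\zeta=0$, (7) also gives $\Lambda(\ell)\le1$. At the largest $\zeta$, we have $\Lambda(\ell)\ge\alpha\tau^2t^{D-3}/(2\kappa)$.

The numbers $\tau,\kappa,W$ are $t^{\pm O(1)}$ and do not depend on $D$. So the last bound exceeds $2W$ for a constant $D=D(p)\ge3$. An intermediate $\zeta$ then gives (8).

We now have one reward function, of size $O(W)$ and independent of $\theta$, such that
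$$V_\theta(s)=R(s)+\alpha\sigma^\circ(P_s,V_\theta)$$
at every state except the traps of $\theta$. At those traps, $(V_\theta(s)-R(s))/\alpha=A_0-2W/\alpha$, while $\sigma^\circ(P_s,V_\theta)\ge A_0-1$. By (2), every state therefore satisfies
$$-W\le\frac{V_\theta(s)-R(s)}\alpha\le\sigma(P_s,V_\theta). \tag{9}$$

**Step 3: exact realizability.** Let $M_0$ be the reference model, and let $V_0$ be its robust value. Define $M_\theta$ by
$$P_s^\theta=(1-\vartheta_s)P_s+\vartheta_s\,\mathbf e_{(\theta,0)} .$$
The backup of $\mathbf e_{(\theta,0)}$ is $\min V_\theta=-W$. By (9) and (F1), we can choose $\vartheta_s\in[0,1]$ so that $V_\theta$ solves the true Bellman equation at $s$. Thus $V_\theta$ is exactly the robust value of $M_\theta$.

Each $P_s$ has an atom of mass at least $(1+r)/2$ on a state of nonnegative value. So $\sigma(P_s,V_\theta)+W\ge(1-r)W/2$. Convexity gives
$$\sigma(P_s^\theta,V_\theta)\le\sigma(P_s,V_\theta)-\vartheta_s(1-r)W/2 .$$
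Outside the traps of $\theta$, the left side equals $\sigma^\circ(P_s,V_\theta)$. So (2) gives $\vartheta_s=O(\iota)$ there.

Choose $N_0$ so large that these $\vartheta_s$ are at most $1/|\Theta|$ and $\iota U\le rW/(16H)$. Take $V_0$ as the additional feature in (F3). The family consists of $M_0$ and all the $M_\theta$.

**Step 4: a constant gap.** By (9), $V_\theta$ is a subsolution of the Bellman equation of $M_0$. So $V_0\ge V_\theta$ for every $\theta$. Each state has nonnegative value for some $\theta$, and hence $V_0\ge0$.

On all states in the first three rows of the table, $V_0-V_\theta$ equals the same number
$$\Delta=\alpha\big(\sigma(\mathbf e_b,V_0)-U+rB\big)\ge0 .$$
We have
$$(1-r)U\le\sigma(\mathbf e_b,V_0)\le(1-r)U+\iota U+\Delta .$$
The lower bound uses $V_0\ge0$. The upper bound comes from moving mass $r(1-\iota)$ evenly to the reservoir. It follows that
$$\alpha r(B-U)\le\Delta\le H(B-U+\iota U).$$
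By (4), $V_0(b)-V_\theta(b)=\Omega(W)$. This is the gap for evaluation.

For control, put $g(V)=\sigma(\mathbf e_b,V)-\sigma(\mathbf e_o,V)$. Moving mass $r/2$ from $o$ to the trap $(\theta,0)$ gives the first of the bounds
$$g(V_\theta)\ge(1-r)U-(B-U)+rW/2,\qquad g(V_0)\le(1-r)U+\iota U+\Delta .$$
The two right sides differ by at least $rW/2-2H(B-U+\iota U)\ge rW/4$.

Add $s_0$ by (F2), with actions leading to $b$ and to $o$. We can choose its rewards, of size $O(W)$, so that the first action is better by $\alpha rW/8$ in every $M_\theta$ and the second is better by $\alpha rW/8$ in $M_0$.

All rewards are $O(W)$. After rescaling, both gaps are therefore bounded below by a constant that depends only on $p,r,\alpha$. Let $\varepsilon$ be one third of this constant.

**Step 5: indistinguishability.** An algorithm for either task distinguishes $M_0$ from every $M_\theta$ with success probability at least $2/3$. Suppose it makes at most $N$ queries. Run it on $M_0$, and take $\theta$ uniform and independent of this run.

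Each query is at a trap of $\theta$ with probability at most $1/|\Theta|$. At any other state, the responses of $M_0$ and $M_\theta$ can be coupled to differ with probability at most $1/|\Theta|$. So the two runs differ with probability at most $2N/|\Theta|$.

This probability must be at least $1/3$, which gives $N\ge|\Theta|/6$. By (F3), the theorem holds with $c=1/(5D)$. ∎
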